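# The Information in Two Unlinked Margins, and Efficient Estimation When the Margins Come from a Census

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ pairs are drawn from $P$ and that only the two marginal empirical distributions are reported. Let $p$ be the density of $P$ relative to the product of its marginals, and let $\rho<1$ be its maximal correlation. For a score bounded by 1, we show that the Fisher information in the margins exceeds that of the additive (ACE) projection of the score by at most $C\{\log N/(1-\rho)\}^7E\min(p,N)$. The constant is absolute, so the bound holds in any dimension. The factor $E\min(p,N)$ cannot be reduced when $P$ has a density and nonatomic marginals.

For bounded scores, and $\rho$ bounded away from 1, this leads to a threshold. To first order the margins carry only the additive information if $p=o_p(N/\log^6N)$, and they carry all the information if $p/N\to_p\infty$. A weaker form of the first statement holds with no assumption on $P$.

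Finally we add $n$ linked pairs and known marginals, again for bounded functions and $\rho$ bounded away from 1. If $p=o_p(n/\log^6n)$, the variance of Bickel, Ritov and Wellner gives the local minimax risk for a census of any size. If $p/n\to_p\infty$ and $N/n\to\infty$, the risk is $o(1/n)$.

*Key words and phrases.* Marginal distributions, broken sample, alternating projections, maximal correlation, Fisher information, efficiency.

## 1. Introduction

Suppose that $Z_i=(X_i,Y_i)$, $i=1,\ldots,N$, are iid with law $P$ and marginals $F$ and $G$. We are given the list of $X$'s and the list of $Y$'s, but are not told which belongs with which. Our aim is to determine how much these unlinked margins say about the dependence, by bounds that do not involve the dimension of $X$ or $Y$.

The question arises from Bickel, Ritov and Wellner (1991), henceforth BRW. They estimate $\int h\,dP$ from $n$ pairs when $F$ and $G$ are known and $P\ge\alpha(F\times G)$ for some $\alpha>0$. The efficient variance is that of the residual of $h$ after projection on the functions $u(X)+v(Y)$. They motivate the model by large *independent* samples from $F$ and $G$; see also Peng and Schick (2002) and Berrett (2024). In the original problem of Deming and Stephan (1940), however, both margins are tabulated from the *same* census. Their sampling errors are then dependent, and in principle they say something about $P$ that $F$ and $G$ do not.

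For contingency tables, the size of this extra information has been debated since Fisher (1935); see Plackett (1977) and Schervish, Kadane, Seidenfeld and Stern (2025). For continuous data it is the broken sample problem of DeGroot, Feder and Goel (1971) and DeGroot and Goel (1980). The likelihood is a permanent, and it is difficult to analyze directly. Le Cam and Yang (1988) give general conditions under which local asymptotic normality survives a loss of information, and Bi, Schmitzer and Stier (2026) study estimation from many independent broken samples.

Three lines of work are closest to ours. Bai and Hsing (2005) and Jiao, Wu and Xu (2025) determine when a broken sample can be distinguished from two independent samples. For fixed $P$, consistent testing is impossible exactly when the density is square integrable and the maximal correlation is less than 1. Harchaoui, Liu and Pal (2020) expand the conditional expectation of a sum given the margins for a fixed $P$ of this kind, and find the additive projection as the leading term. Work on database alignment, such as Dai, Cullina and Kiyavash (2019) and Wang, Wu, Xu and Yolou (2022), shows in Gaussian models that most pairs can be relinked once the mutual information sufficiently exceeds $\log N$.

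A wide range lies between these regimes, in which dependence is easily detected but the pairs cannot be relinked. Failure of relinking gives no bound on Fisher information. We show that, when the maximal correlation is bounded away from 1, the additive projection is the whole first-order answer up to within a logarithmic factor of the relinking threshold. We also identify the size of the remainder up to logarithms.

We do not use the condition $P\ge\alpha(F\times G)$. It fails for correlated normal variables, and its constant decays exponentially under products. We use instead the maximal correlation, which is unchanged by taking products. This is essentially the closed sum space hypothesis that BRW propose in their Remark 2.

The proof rests on exchanges of partners along alternating cycles of length about $\log N$, which leave the margins unchanged. Short cycles do not suffice, since the support of $P$ may contain none. Long alternating cycles are used by Ding, Wu, Xu and Yang (2023) to rule out recovery of a planted matching. Here we give them signed weights chosen to reproduce a given score. Writing a sum as a term of zero conditional mean plus a small remainder follows the idea of the Boltzmann–Gibbs principle of Brox and Rost (1984). The removal of poorly connected sets is adapted from Kannan, Vempala and Vetta (2004) and Spielman and Teng (2011).

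## 2. The information in the margins

Let $\mathbb X$ and $\mathbb Y$ be standard Borel spaces. Let $p$ be the density of the absolutely continuous part of $P$ with respect to $F\times G$, and set $p=\infty$ on an $F\times G$-null set carrying the singular part. We write $p$ also for the random variable $p(X,Y)$. Define

$$m_t=E\min(p,t),\qquad t\ge1. \tag{2.1}$$

Since $P(p\le t)\le t$, we have $m_t\ge1/2$. Note also that $(F\times G)(p>t)\le1/t$.

Let $\|\cdot\|$ be the norm of $L_2(P)$, and put $P_X=E(\cdot|X)$ and $P_Y=E(\cdot|Y)$. Let $\mathbf H_X$ and $\mathbf H_Y$ be the square integrable functions of $X$ and of $Y$, and let $\Pi$ be the projection on the closure of $\mathbf H_X+\mathbf H_Y$. Write

$$\tilde f=f-\Pi f,\qquad \sigma_f^2=\|\tilde f\|^2 .$$

Let $\rho$ be the supremum of $Eu(X)v(Y)$ over centered $u,v$ of norm at most 1, and put $\gamma=1-\rho$. Then $\gamma>0$ if and only if $\mathbf H_X+\mathbf H_Y$ is closed and $\mathbf H_X\cap\mathbf H_Y$ contains only constants.

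Let $T_N$ denote the margins, that is, the sigma field of events invariant under separate permutations of the $X_i$'s and the $Y_i$'s. Put $S_Nf=\sum_{i\le N}f(Z_i)$. Since $S_N\Pi f$ is determined by $T_N$, the quantity to be studied is

$$\Delta_N(f)=E\{E(S_Nf|T_N)-S_N\Pi f\}^2=E\{E(S_N\tilde f|T_N)\}^2 . \tag{2.2}$$

It has two interpretations. First, the error in predicting a total from the margins is

$$V_N(f)\equiv E\operatorname{Var}(S_Nf|T_N)=N\sigma_f^2-\Delta_N(f). \tag{2.3}$$

Second, suppose that $f$ is the score of a family differentiable in quadratic mean. The score of $T_N$ is then $E(S_Nf|T_N)$ [see Pollard (2013)], so the Fisher information in the margins is

$$N\|\Pi f\|^2+\Delta_N(f). \tag{2.4}$$

Note that $\Delta_N^{1/2}$ is a seminorm and that $\Delta_N(f)\le N\|f\|^2$. Throughout, $C$ denotes an absolute constant which may change from line to line.

**THEOREM 1.** *For every $P$, every $N$ and every $f\in L_2(P)$,*

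$$\Delta_N(f)\ \ge\ \tfrac13\,E\{\tilde f^{\,2}\min(p,N)\}. \tag{2.5}$$

*If $\rho<1$, $N\ge3$ and $|f|\le1$, then*

$$\Delta_N(f)\ \le\ C\Big(\frac{\log N}{1-\rho}\Big)^{7}E\min(p,N). \tag{2.6}$$

Thus, as regards the dependence, the margins are worth about $m_N$ linked pairs.

In the next theorem the spaces, the law $P$ and the function $f$ may all change with $N$. For such a sequence of laws we use the hypothesis

$$\gamma\ge\gamma_0>0\quad\text{along the sequence.} \tag{R}$$

**THEOREM 2.** *Let $|f|\le1$ and $N\to\infty$.*

(i) *Suppose that* (R) *holds and $p=o_p(N/\log^6N)$. Then $\Delta_N(f)=o(N)$. Moreover, the bounded Lipschitz distance between $N(0,\sigma_f^2)$ and the conditional law of $N^{-1/2}S_N\tilde f$ given $T_N$ tends to $0$ in probability.*

(ii) *Suppose that $p/N\to_p\infty$. Then $V_N(f)=o(N)$.*

Without (R), part (i) is false; see Remark 2. Nevertheless, a total can be predicted only if the function is nearly additive where $p$ is below the threshold.

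**THEOREM 3.** *For every $P$, every $N\ge3$ and every $f$ with $|f|\le1$,*

$$\frac{V_N(f)}N\ \ge\ \inf_{u,v}E\Big[1\Big\{p\le\frac N{\log^{24}N}\Big\}\min\{1,(f-u(X)-v(Y))^2\}\Big]-\frac C{(\log N)^{1/17}},$$

*where the infimum is over real measurable $u$ and $v$.*

The consequences for estimation are given in Section 4.

**Remarks and further problems.**

1. *Sharpness.* Suppose that $P\ll F\times G$, that $F$ and $G$ are nonatomic, and that $\rho<1$. Let $a_k$ and $b_k$ be Rademacher sequences on $(\mathbb X,F)$ and $(\mathbb Y,G)$, and take $f=a_k(x)b_k(y)$. Since $p(x,\cdot)$ and $p(\cdot,y)$ are integrable, $P_Xf$ and $P_Yf$ tend to 0 boundedly as $k\to\infty$. Hence $\|\Pi f\|\to0$ by Lemma 1 below, and (2.5) gives
$$\sup_{|f|\le1}\Delta_N(f)\ge m_N/3 .$$
For such laws, $p=o_p(N)$ is therefore necessary for the first conclusion of Theorem 2(i) to hold for all $f$.

2. *The role of $\rho$.* Let $P$ be uniform on the $2k$ cells $(i,i)$ and $(i,i+1)$ of $\mathbb Z_k^2$, with $k\ge3$. Let $f$ be $+1$ on cells of the first kind and $-1$ on the second. Then $\tilde f=f$, $p=k/2$ and $\rho=\cos(\pi/k)$. The margins determine $S_Nf$ modulo $2k$. Predicting it by its representative in $(-k,k]$ gives
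$$V_N(f)\le4E(S_Nf)^4/k^2\le12N^2/k^2 .$$
So $\Delta_N(f)\sim N$ whenever $N=o(k^2)$, although $m_N\le k/2$. Some power of $1/(1-\rho)$ is thus needed in (2.6).

3. *Contingency tables.* In any table with $k$ rows, $m_N\le Ep\le k$. Hence $\Delta_N(f)\le Ck(\log N/\gamma)^7$ for $|f|\le1$, whatever the number of columns and however small the cell probabilities.

4. *Random permutations.* If $P\ll F\times G$, then given the two lists a pairing $\pi$ has probability proportional to $\prod_ip(X_i,Y_{\pi(i)})$. Theorem 2(i) is a combinatorial central limit theorem for these weighted permutations, with the variance of BRW. Hoeffding (1951) treats uniform permutations.

5. *What is not proved.* We do not know whether $p=o_p(N)$ suffices in Theorem 2(i), and we have no exact formula when $p$ is of order $N$. The exponents of the logarithms have not been optimized. Three or more margins would require a substitute for cycles.

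## 3. Proofs of Theorems 1–3

We first set up the cycle construction. Fix $P$ with $\gamma>0$, a function $f$ with $|f|\le1$, and numbers $\Lambda\ge3$ and $1\le M\le\Lambda$. Put

$$L=\gamma^{-1}\log\Lambda,\qquad \varepsilon=P(p>M),\qquad q=p\,1\{p\le M\}.$$

Let $r$ be the smallest even integer that is at least $12L$. Then

$$r\le14L,\qquad \rho^{\,r-3}\le\Lambda^{-9},\qquad 2^{r/3}\ge\Lambda^2. \tag{3.1}$$

After enlarging the null set on which $p=\infty$, we may assume that $\int q(x,y)\,dG(y)\le1$ and $\int q(x,y)\,dF(x)\le1$ everywhere.

A *path* is a sequence of points lying alternately in $\mathbb X$ and $\mathbb Y$. Each pair of consecutive points is an *edge*, regarded as an element of $\mathbb X\times\mathbb Y$. For odd $\ell$, let $q_\ell(x,y)$ be the product of $q$ over the $\ell$ edges of a path from $x$ to $y$, integrated over the interior points with respect to $F$ and $G$. The *alternating chain* is the Markov path which moves by the two conditional laws of $P$ and in which every edge has law $P$.

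A cycle $(x_1,y_1,\ldots,x_r,y_r)$ has edges $e_{2i-1}=(x_i,y_i)$ and $e_{2i}=(x_{i+1},y_i)$, where $x_{r+1}=x_1$. Define a measure on cycles by

$$d\mu=\prod_{j=1}^{2r}q(e_j)\prod_{i=1}^rdF(x_i)\,dG(y_i).$$

Let $f_r$ be the bounded approximation to $\tilde f$ given by Lemma 1. Let $\nu^+$ and $\nu^-$ be the images of the signed measure $f_r(e_1)\,d\mu$ under the maps to $(e_1,e_3,\ldots,e_{2r-1})$ and to $(e_2,e_4,\ldots,e_{2r})$. These two $r$-tuples of pairs have the same margins. Hence, with $\nu=\nu^+-\nu^-$,

$$\int\Psi\,d\nu=0\quad\text{for every bounded $T_r$-measurable }\Psi. \tag{3.2}$$

For $J\subset\{1,\ldots,r\}$, let $\nu_J$ be the marginal of $\nu$ on the pairs indexed by $J$. Define $g$ by

$$g\,dP=\sum_{i=1}^rd\nu_{\{i\}} .$$

The plan is to show that $g$ is close to $\tilde f$, and that the margins contain little information in the direction $g$. For a bounded centered function $g$ and a probability measure $Q\ge P/2$, write

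$$I_N(Q;gP)=E_Q\big[E_Q\{S_N(g\,dP/dQ)\,|\,T_N\}\big]^2 .$$

This is the Fisher information in $T_N$ at $t=0$ for the family $Q+t\,gP$.

We also need notation for cutting a law into well-connected pieces. Let $\mathbb V$ be the disjoint union of $\mathbb X$ and $\mathbb Y$, with the measure $\lambda=F+G$. For $U\subset\mathbb V$, let $P_U$ be the restriction of $P$ to the pairs with $p\le M$ and both coordinates in $U$. Let $\partial A$ be the set of pairs with exactly one coordinate in $A$.

We now state the lemmas and deduce the theorems from them. The lemmas are proved in Section 5.

**The eight lemmas.** Lemmas 1–5 refer to the setting just fixed.

**LEMMA 1.** *For each $k\ge1$ there is a function $f_k$ such that $f-f_k$ has the form $u(x)+v(y)$ with $u,v$ bounded, and*

$$|f_k|\le2(k+1),\qquad \|f_k-\tilde f\|\le\rho^k/\gamma .$$

*Also $\|\Pi f\|\le2(\|P_Xf\|+\|P_Yf\|)/\gamma$.*

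**LEMMA 2.** (i) *For odd $\ell$, the integral of $q_\ell$ in either variable is at most $1$. Also $q_\ell\le M$ and $\iint q_\ell^2\,dF\,dG\le m_M$.*

(ii) *For odd $\ell\ge3$, $q_\ell\le1+M\rho^{\ell-2}$.*

(iii) *The total mass of $\mu$ is at least $1-2r\varepsilon$.*

**LEMMA 3.** *We have $P_Xg=P_Yg=0$, $|g|\le12r^2$ and*

$$\|g-\tilde f\|^2\le CL^5(\varepsilon+\Lambda^{-1}).$$

**LEMMA 4.** *If $|J|=s\ge2$, then*

$$\int(d\nu_J/dP^s)^2\,dP^s\le36\,r^2\,4^sM^{s-2}m_M .$$

**LEMMA 5.** *If $Q\ge P/2$ and $N\ge64r^2M$, then $I_N(Q;gP)\le CL^6m_M$.*

**LEMMA 6.** *Let $P$ be arbitrary, $0<\phi\le1$ and $\lambda(U)>0$. Suppose that $U=\mathbb V$ or that $\lambda$ is nonatomic. There is a set $A\subset U$ with*

$$\lambda(A)\le\tfrac34\lambda(U),\qquad P_U(\partial A)\le\phi\lambda(A), \tag{3.3}$$

*which has the following property. If $\lambda(A)\le\lambda(U)/4$, then $P_{U\setminus A}$ has mass $\omega>0$, and the quantities $p'$ and $\gamma'$ belonging to the law $P'=P_{U\setminus A}/\omega$ satisfy*

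$$p'\le\omega M/\phi^2,\qquad \gamma'\ge\phi^2/8 .$$

**LEMMA 7.** *Consider a sequence of laws satisfying* (R), *functions with $|f|\le1$, and numbers $\Lambda\to\infty$ such that $p=o_p(\Lambda/\log^6\Lambda)$. There are functions $g^*$ with*

$$P_Xg^*=P_Yg^*=0,\qquad \sup|g^*|=O(\log^2\Lambda),\qquad \|g^*-\tilde f\|\to0,$$

*such that*

$$\sup_{N\ge1}\ \sup_{Q\ge3P/4}I_N(Q;g^*P)=o(\Lambda).$$

**LEMMA 8.** *Let $b\in L_2(F\times G)$. There is a $T_N$-measurable statistic of the form $W_N(b)=S_Nb+D_N$, depending only on $b$, $F$ and $G$, with the following property. Under every law with marginals $F$ and $G$, $D_N$ has mean $0$, is uncorrelated with every square integrable sum $S_Nf$, and satisfies*

$$ED_N^2\le2N^2\iint b^2\,dF\,dG .$$

**PROOF OF THEOREM 1.** Put $b=\tilde f\min(p,N)$ and $B=E\{\tilde f^2\min(p,N)\}$. We may assume $B>0$. Then $Eb^2\le NB$ and $\iint b^2\,dF\,dG\le B$. By Lemma 8,

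$$\operatorname{Cov}\{W_N(b),S_N\tilde f\}=NB,\qquad \operatorname{Var}W_N(b)\le3N^2B .$$

Since $W_N(b)$ is $T_N$-measurable, Cauchy–Schwarz gives (2.5).

For (2.6), take $\Lambda=N$ and $M=N/(64r^2)$. If $M<1$, then $\Delta_N(f)\le N\le CL^2m_N$ and we are done. Otherwise Markov's inequality gives $\varepsilon\le m_N/M=64r^2m_N/N$. By Lemmas 3 and 5,

$$\Delta_N(f)\le2N\|\tilde f-g\|^2+2I_N(P;gP)\le CL^5(N\varepsilon+1)+CL^6m_N\le CL^7m_N .\qquad\square$$

**PROOF OF THEOREM 2.** (i) Take $g^*$ from Lemma 7 with $\Lambda=N$. Then

$$\Delta_N(f)\le2N\|\tilde f-g^*\|^2+2I_N(P;g^*P)=o(N).$$

Let $P_s=(1+sg^*)P$ and fix a real $t$. For $B\in T_N$ and $|s|\le|t|/\sqrt N$,

$$\Big|\frac d{ds}P_s^N(B)\Big|=\Big|E_{P_s}\Big\{1_B\,S_N\Big(\frac{g^*}{1+sg^*}\Big)\Big\}\Big|\le I_N(P_s;g^*P)^{1/2}=o(\sqrt N),$$

uniformly in $B$ and $s$. So the laws of $T_N$ under $P$ and $P_{t/\sqrt N}$ merge in total variation. In other words, the likelihood ratio $R_t=\prod_i\{1+tg^*(Z_i)/\sqrt N\}$ satisfies $E(R_t|T_N)\to1$ in $L_1$.

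Put $\xi_N=N^{-1/2}S_Ng^*$. Since $\sup|g^*|=O(\log^2N)$ and $\|g^*\|^2=\sigma_f^2+o(1)$, a Taylor expansion gives

$$\log R_t=t\xi_N-t^2\sigma_f^2/2+o_p(1).$$

Both $R_t$ and $e^{t\xi_N}$ are bounded in $L_2$. Hence

$$E(e^{t\xi_N}|T_N)-e^{t^2\sigma_f^2/2}\to_p0 .$$

Every subsequence has a further subsequence along which $\sigma_f^2$ converges and this convergence holds in the almost sure sense for all rational $t$ (realize the samples on one probability space). The continuity theorem for moment generating functions gives the assertion for $\xi_N$. Finally, $\xi_N-N^{-1/2}S_N\tilde f\to0$ in $L_2$.

(ii) Choose $M$ with $M/N\to\infty$ and $P(p\le M)\to0$, and put $b=f1\{p>M\}$. By Lemma 8,

$$V_N(f)\le\operatorname{Var}\{S_Nf-W_N(b)\}\le NP(p\le M)+2N^2/M=o(N).\qquad\square$$

**PROOF OF THEOREM 3.** By the choice of $C$ we may assume that $N$ is large. We may also assume that $\lambda$ is nonatomic, by adjoining independent uniform variables to $X$ and to $Y$. This leaves $p$ unchanged and cannot increase $V_N(f)$. By Fubini's theorem it cannot decrease the infimum. Put

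$$M=\frac N{\log^{24}N},\qquad \eta=(\log N)^{-1/17},\qquad t=\lceil\log_{4/3}(2M/\eta)\rceil,\qquad \phi=\frac\eta{4t}.$$

Starting from $U=\mathbb V$, apply Lemma 6 for $t$ rounds, dropping null sets. If $\lambda(A)\le\lambda(U)/4$, retain $U\setminus A$ and pass $A$ to the next round. Otherwise pass on both $A$ and $U\setminus A$.

Each round cuts pairs of total mass at most $2\phi$. The sets left after $t$ rounds have measure at most $2(3/4)^t\le\eta/M$. For such a set, $P_U$ has mass at most $M\lambda(U)^2/4\le\eta\lambda(U)/4$. So the retained sets $U_1,U_2,\ldots$ are disjoint, and the measures $P_{U_i}$ account for all but $\eta$ of the mass of $\{p\le M\}$.

Let $\omega_i$ be the mass of $P_{U_i}$, and let $\sigma_i^2$ be the residual variance of $f$ under $P_{U_i}/\omega_i$. Now reveal which units fall in each piece, the margins within each piece, and all the remaining pairs. This can only decrease $V_N(f)$.

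Given the memberships, the pieces are independent iid samples, with sizes $N_i\le N$ of mean $N\omega_i$. Apply (2.3), (2.6) and Lemma 6 to each piece; for $N_i\le2$ the bound used is trivial. We obtain

$$V_N(f)\ \ge\ N\sum_i\omega_i\sigma_i^2-C\Big(\frac{\log N}{\phi^2}\Big)^7\sum_i\frac{\omega_iM}{\phi^2}.$$

Since the $U_i$ are disjoint, additive fits on the pieces can be joined into a single pair $u,v$. Hence $\sum_i\omega_i\sigma_i^2$ is at least the infimum in the theorem minus $\eta$. Since $1/\phi\le C\log N/\eta$, the last term in the display is at most $CM\eta^{-16}\log^{23}N=CN\eta$. $\square$

## 4. Efficiency

We now return to the problem of BRW, and then compare the different regimes for product laws.

**The census experiment.** Suppose that $F$ and $G$ are known. We observe $n$ linked pairs $Z_1,\ldots,Z_n$, together with the margins $T_N$ of a census of $N\ge n$ units which includes them. We wish to estimate $\theta_h(Q)=\int h\,dQ$ for $Q$ near $P$. Let

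$$\mathbf Q_n=\{Q\ll P:\ Q\text{ has marginals }F,G\text{ and }|dQ/dP-1|\le n^{-1/4}\},$$

$$\mathcal R_{n,N}=\inf_{\hat\theta}\ \sup_{Q\in\mathbf Q_n}E_Q\{\hat\theta-\theta_h(Q)\}^2 .$$

The spaces, $P$, $h$ and $N$ may all change with $n$.

**THEOREM 4.** *Let $|h|\le1$ and $n\to\infty$.*

(i) *If* (R) *holds and $p=o_p(n/\log^6n)$, then $n\mathcal R_{n,N}=\sigma_h^2+o(1)$ for every sequence $N\ge n$.*

(ii) *If $p/n\to_p\infty$ and $N/n\to\infty$, then $n\mathcal R_{n,N}\to0$.*

Part (i) covers every fixed $P\ll F\times G$ with $\rho<1$. For these laws, $\sigma_h^2$, the asymptotic variance of the estimator of BRW, cannot be improved by a census of any size. The lower bound applies a fortiori when $F$ and $G$ are unknown. As usual for a local minimax risk, the estimators in the upper bounds may depend on the center $P$.

**PROOF.** (i) The estimator $\theta_h(P)+n^{-1}S_n\tilde h$ is unbiased on $\mathbf Q_n$. Its variance is at most $(1+n^{-1/4})\sigma_h^2/n$. This gives the upper bound.

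For the lower bound we may pass to subsequences and assume that $\sigma_h^2$ has a positive limit. Take $g^*$ from Lemma 7 with $f=h$ and $\Lambda=n$. For large $n$, the laws $P_t=(1+tg^*)P$ with $|t|\le n^{-1/3}$ lie in $\mathbf Q_n$. The function $\theta_h(P_t)$ is linear in $t$, with slope

$$E(g^*h)=E(g^*\tilde h)=\sigma_h^2+o(1).$$

The data are a function of two independent parts: the linked pairs, and the margins of the other $N-n$ units. By Lemma 7, their total Fisher information is at most

$$n\|g^*\|^2/(1-n^{-1/4})+I_{N-n}(P_t;g^*P)=n\{\sigma_h^2+o(1)\},$$

uniformly in $t$.

We use the van Trees inequality [Gill and Levit (1995)]. For a linear functional on $|t|\le\tau$, it bounds the maximal risk below by the squared slope divided by $\sup_tI(t)+\pi^2/\tau^2$, where $I(t)$ is the Fisher information. Its regularity conditions hold because the likelihoods are positive polynomials in $t$. With $\tau=n^{-1/3}$ we get $n\mathcal R_{n,N}\ge\sigma_h^2+o(1)$.

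(ii) Choose $M$ with $M/n\to\infty$ and $P(p\le M)\to0$, and put $b=h1\{p>M\}$. By Lemma 8, the estimator

$$n^{-1}S_n(h-b)+N^{-1}W_N(b)$$

is unbiased on $\mathbf Q_n$. Its variance is at most $4P(p\le M)/n+2/N+4/M=o(1/n)$. $\square$

**Efficiency comparisons in high dimension.** Let $P=P_0^d$, so that $X$ and $Y$ have $d$ coordinates and the coordinate pairs are iid. Suppose that $P_0$ has a density $p_0$ relative to the product of its marginals, maximal correlation less than 1, and mutual information $I_0=E\log p_0\in(0,\infty)$.

The maximal correlation of $P$ equals that of $P_0$ [Witsenhausen (1975)], so (R) holds. Also $d^{-1}\log p\to_pI_0$ as $d\to\infty$. The hypotheses of the theorems therefore hold in the following ranges, for each fixed $\delta>0$.

| Range | Conclusion for bounded $f$ and $h$ |
|---|---|
| $dI_0\le(1-\delta)\log n$ | The local minimax risk is $\{\sigma_h^2+o(1)\}/n$. |
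| $(1+\delta)\log n\le dI_0\le(1-\delta)\log N$ | $\Delta_N(f)=o(N)$, yet the risk is $o(1/n)$. |
| $dI_0\ge(1+\delta)\log N$ | $V_N(f)=o(N)$: the margins lose no information to first order. |

Theorem 1 also determines the exponent of the information about a dependence parameter.

**PROPOSITION 1.** *In this setting, suppose that $Ep_0<\infty$ and $d/\log N\to c\in(0,\infty)$. Put $\psi(s)=\log Ep_0^s$. Let $f$ be the sum over the $d$ coordinate pairs of a function $f_0\ne0$ whose conditional expectations given either variable vanish. Suppose that $Ee^{t|f_0|}<\infty$ for some $t>0$. Then*

$$\frac{\log\Delta_N(f)}{\log N}\to\beta\equiv\min_{0\le s\le1}\{1-s+c\psi(s)\}.$$

**PROOF.** Here $\tilde f=f$, and $Ee^{t|f|}$ grows at most polynomially in $N$. Hence $E(f^2;|f|>K\log N)\le1/N$ for a suitable constant $K$. Apply (2.6) to the truncated function, and use $\min(p,N)\le N^{1-s}p^s$. This gives $\Delta_N(f)\le N^{\beta+o(1)}$.

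Now let $s$ attain the minimum, and let $E_s$ denote expectation under the product law proportional to $p^s\,dP$. By (2.5),

$$3\Delta_N(f)\ge N^{1-s}e^{d\psi(s)}E_s\big[f^2\min\{(p/N)^{1-s},(N/p)^s\}\big].$$

Under this law, $\log(p/N)/\log N\to_pc\psi'(s)-1$, with one-sided derivatives at the endpoints. The limit is $0$ if $0<s<1$, nonnegative if $s=0$, and nonpositive if $s=1$. In each case the minimum inside the expectation is $N^{o_p(1)}$. Also $|f|\ge1$ with probability tending to 1, since $f$ is a sum of $d$ nondegenerate iid terms. Hence $\Delta_N(f)\ge N^{\beta-o(1)}$. $\square$

For example, let $P_0$ be standard bivariate normal with correlation $\rho\in(0,1)$, and let $f_0$ be the score for $\rho$. This is the $d$-dimensional version of the problem of DeGroot and Goel (1980). Here

$$\psi(s)=-\tfrac s2\log(1-\rho^2)-\tfrac12\log(1-s^2\rho^2).$$

By (2.4), the Fisher information about $\rho$ in the broken sample is $N^{\beta+o(1)}$. The exponent equals $c\psi(1)$ while $c\psi'(1)\le1$, and it reaches 1 exactly at $cI_0=1$.

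## 5. Proofs of the lemmas

**PROOF OF LEMMA 1.** Put $w_0=f-P_Yf$, and then $w_1=P_Xw_0$, $w_2=P_Yw_1$, $w_3=P_Xw_2$, and so on. These functions are centered and have versions bounded by 2. For $j\ge1$ we have $\|w_j\|\le\rho^{j-1}\|w_1\|$, and $\|w_1\|\le1$.

Let $f_k=\sum_{j=0}^k(-1)^jw_j$. The series converges in $L_2(P)$. Applying $P_X$ or $P_Y$ to its sum gives 0, since the terms cancel in pairs and $P_Yw_0=0$. The sum differs from $f$ by a limit of additive functions, so it is $\tilde f$. The stated bounds follow by summing the geometric series, using $\|w_1\|\le\|P_Xf\|+\|P_Yf\|$ for the last. $\square$

**PROOF OF LEMMA 2.** (i) Integrating out the points of a path one at a time gives the first assertion. Bounding one factor by $M$ before doing so gives the second.

Let $K$ be the integral operator with kernel $q$. Its norm is at most 1 by Schur's test. Its squared Hilbert–Schmidt norm is $E(p;p\le M)\le m_M$. Since $q_\ell$ is the kernel of $K(K^*K)^{(\ell-1)/2}$, the third assertion follows.

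(ii) Separate the first and last edges of the path. The measure on the remaining $\ell-2$ edges is dominated by the law of the alternating chain. Let $Y'$ and $X'$ be the ends of that chain. Then

$$q_\ell(x,y)\le E\{q(x,Y')\,q(X',y)\}.$$

Each factor has mean at most 1 and second moment at most $M$. The maximal correlation of $Y'$ and $X'$ is at most $\rho^{\ell-2}$, and (ii) follows.

(iii) The total mass is

$$\operatorname{tr}(K^*K)^r\ge\|K\|^{2r}\ge\langle1,K1\rangle^{2r}=(1-\varepsilon)^{2r}\ge1-2r\varepsilon.\qquad\square$$

**PROOF OF LEMMA 3.** Let $g_j\,dP$ be the image of $f_r(e_1)\,d\mu$ under the map to $e_j$. Then $g=\sum_{j=1}^{2r}(-1)^{j-1}g_j$. Taking $\Psi=S_r(u+v)$ in (3.2), with $u$ and $v$ bounded, shows that $P_Xg=P_Yg=0$.

Fix $j$, and choose an arc of $r+1$ consecutive edges containing $e_1$ and $e_j$. The complementary arc has $r-1$ edges, an odd number. Let $\mathsf E$ denote expectation for the alternating chain on the chosen arc. With respect to this chain, the marginal of $\mu$ on the arc has density

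$$D=q_{r-1}(\text{ends of the arc})\prod_{e\text{ in the arc}}1\{p(e)\le M\}.$$

By Lemma 2 and (3.1), $0\le D\le1+\Lambda^{-1}$ and $\mathsf ED\ge1-2r\varepsilon$. Hence

$$\mathsf E(1-D)^2\le\mathsf E|1-D|\le2r\varepsilon+2\Lambda^{-1}. \tag{a}$$

Now $g_j(e_j)=\mathsf E\{f_r(e_1)D\,|\,e_j\}$ and $|f_r|\le3r$. So $|g_j|\le6r$, and $|g|\le12r^2$.

Suppose that $j\ne1$. Under the chain, $e_1$ and $e_j$ are conditionally independent given the endpoint of $e_1$ on the side of $e_j$. Since $P_X\tilde f=P_Y\tilde f=0$, it follows that

$$\mathsf E\{\tilde f(e_1)\,|\,e_j\}=0,\qquad j\ne1. \tag{b}$$

By (a), (b) and Lemma 1, for every $j$,

$$\|g_j-1\{j=1\}\tilde f\|\le3r(2r\varepsilon+2\Lambda^{-1})^{1/2}+\rho^r/\gamma .$$

Here $\rho^r/\gamma\le L/\Lambda$. Summing over the $2r$ values of $j$ and squaring completes the proof. $\square$

**PROOF OF LEMMA 4.** Consider $\nu^+$; the argument for $\nu^-$ is the same with the orientation reversed. Write $z_t=(x_t,y_t)$, $t=1,\ldots,s$, for the selected edges in cyclic order. They are joined by $s$ paths, which we call links, of odd lengths $\ell_t$ with $\sum_t\ell_t=2r-s$. Therefore

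$$|d\nu_J^+/dP^s|\le3r\prod_{t=1}^sq_{\ell_t}(x_{t+1},y_t),\qquad x_{s+1}=x_1 .$$

It suffices to show that

$$H\equiv\int\prod_{t=1}^sq_{\ell_t}(x_{t+1},y_t)^2\,dP^s\le4^sM^{s-2}m_M. \tag{a}$$

Let $\bar q_\ell=\sup q_\ell$. Choose a longest link $a$ and a different link $b$ which is shortest. Bound the factor for $a$ by $\bar q_{\ell_a}^{\,2}$. The other links form an open chain, whose variables we integrate out from both ends toward $b$.

At each step the end variable appears in just one link, and integrating it contributes at most $\bar q_{\ell_t}$ by Lemma 2(i). The link $b$ contributes at most $m_M$. Thus

$$H\le m_M\,\bar q_{\ell_a}^{\,2}\prod_{t\ne a,b}\bar q_{\ell_t}. \tag{b}$$

Put $c_\ell=M\rho^{(\ell-2)_+}$, with $c_1=M$. By Lemma 2, $\bar q_\ell\le\min(M,1+c_\ell)$.

If $c_{\ell_a}\le1$, then (b) gives $H\le4M^{s-2}m_M$, which implies (a).

Otherwise $c_{\ell_t}>1$ for every $t$, so $\bar q_{\ell_t}\le2c_{\ell_t}$. Since $c_{\ell_a}\le c_{\ell_b}$, (b) gives

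$$H\le2^sm_M\prod_{t=1}^sc_{\ell_t}\le2^sM^s\rho^{(2r-3s)_+}m_M .$$

If $s\le r/3$, then $M^2\rho^{2r-3s}\le\Lambda^2\rho^r\le1$ by (3.1). If $s>r/3$, then $M^2\le2^s$ by (3.1). In both cases (a) holds. $\square$

**PROOF OF LEMMA 5.** All expectations and norms in this proof are under $Q$. Let $\Phi=d\nu/dQ^r$, which is bounded. Write $N^{(s)}=N(N-1)\cdots(N-s+1)$ and

$$\mathbb U=\frac N{N^{(r)}}\sum_{i_1,\ldots,i_r\text{ distinct}}\Phi(Z_{i_1},\ldots,Z_{i_r}).$$

A $T_N$-measurable function, with $N-r$ of its arguments held fixed, is $T_r$-measurable in the others. Hence (3.2) gives

$$E(\mathbb U|T_N)=0. \tag{a}$$

Let $\Phi=\sum_J\Phi_J$ be the Hoeffding decomposition, and let $\mathbb U=\sum_J\mathbb U_J$ be the corresponding decomposition of $\mathbb U$. The constant term vanishes by (3.2). The terms with $|J|=1$ sum to $S_N(g\,dP/dQ)$. By (a),

$$I_N(Q;gP)^{1/2}\le\sum_{|J|\ge2}\|\mathbb U_J\|. \tag{b}$$

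Let $|J|=s$. The component $\Phi_J$ is an orthogonal projection of $d\nu_J/dQ^s$. Since $Q\ge P/2$,

$$\|\Phi_J\|^2\le2^s\int(d\nu_J/dP^s)^2\,dP^s .$$

Two terms of $\mathbb U_J$ are uncorrelated unless they involve the same $s$ observations. Also $N^{(s)}\ge(N/2)^s$, because $N\ge2r$. By Lemma 4,

$$\|\mathbb U_J\|^2\le\frac{N^2s!}{N^{(s)}}\|\Phi_J\|^2\le36\,r^2\,s!\,16^s(M/N)^{s-2}m_M .$$

Since $\binom rs\sqrt{s!}\le r^s$ and $16r^2M/N\le1/4$, the right side of (b) is at most

$$6r\sqrt{m_M}\,(4r)^2\sum_{s\ge2}(16r^2M/N)^{(s-2)/2}\le192\,r^3\sqrt{m_M}.\qquad\square$$

**PROOF OF LEMMA 6.** The class of subsets of $U$ satisfying (3.3) contains the empty set and is closed under increasing unions. By exhaustion it has a member $A$ that is maximal up to null sets.

Suppose that $\lambda(A)\le\lambda(U)/4$. Let $B\subset U\setminus A$ have $\lambda(B)\le\lambda(U)/2$. Then $\lambda(A\cup B)\le\frac34\lambda(U)$, and

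$$P_U\{\partial(A\cup B)\}\le P_U(\partial A)+P_{U\setminus A}(\partial B).$$

Maximality of $A$ therefore implies

$$P_{U\setminus A}(\partial B)\ge\phi\lambda(B). \tag{a}$$

Under either hypothesis of the lemma, each subset of $\mathbb X\cap U$ or $\mathbb Y\cap U$ is a finite disjoint union of sets of measure at most $\lambda(U)/2$. So (a) shows that the marginals of $P_{U\setminus A}$ are at least $\phi F$ and $\phi G$ on $U\setminus A$. This gives $\omega>0$ and $p'\le\omega M/\phi^2$.

The alternating chain of $P'$ is reversible, with stationary law $\pi\le\lambda/(2\omega)$. Its stationary flow out of a set $B$ is $P'(\partial B)/2$. Applying (a) to $B$ or to its complement in $U\setminus A$, we see that this flow is at least $\phi\,\pi(B)\{1-\pi(B)\}$.

Cheeger's inequality on general state spaces [Lawler and Sokal (1988)] states that a reversible chain with this property has spectral gap at least $\phi^2/8$. Apply the gap inequality to a function equal to $u$ on $\mathbb X$ and $v$ on $\mathbb Y$, both centered and of norm 1. This gives $1-\rho'\ge\phi^2/8$. $\square$

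**PROOF OF LEMMA 7.** In this proof, $O(\cdot)$ may depend on $\gamma_0$. Choose $M\ge1$ with $M=o(\Lambda/\log^6\Lambda)$ and $\varepsilon=P(p>M)\to0$. Apply Lemma 6 with $U=\mathbb V$ and $\phi=\gamma_0/8$.

Put $a=F(A\cap\mathbb X)$ and $b=G(A\cap\mathbb Y)$, so that $a+b=\lambda(A)\le3/2$. By (R),

$$P(\partial A)\ge(a-b)^2+\gamma_0\{a(1-a)+b(1-b)\}\ge\gamma_0(a+b-2ab)\ge\gamma_0\lambda(A)/4 .$$

On the other hand, (3.3) gives $P(\partial A)\le\varepsilon+\gamma_0\lambda(A)/8$. Hence $\lambda(A)\le8\varepsilon/\gamma_0\to0$.

So, eventually, Lemma 6 supplies a law $P'$. It is $P$ conditioned on an event of probability $\omega\ge1-\varepsilon-\lambda(A)\to1$, and

$$p'\le M'\equiv64M/\gamma_0^2\le\Lambda,\qquad \gamma'\ge\gamma_0^2/512 .$$

Carry out the cycle construction for $P'$, $f$, $M'$ and $\Lambda$. Nothing is truncated, and $r=O(\log\Lambda)$. Let $g$ be the resulting function, and put $g^*=g\,dP'/dP$. By Lemma 3, $P_Xg^*=P_Yg^*=0$ and $\sup|g^*|=O(\log^2\Lambda)$. Moreover, $g$ is within $o(1)$ in $L_2(P')$ of the residual of $f$ under $P'$.

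Let $\sigma'$ be the norm of that residual. Then

$$\|g^*-\tilde f\|^2=\omega^{-1}\int g^2\,dP'-2\int gf\,dP'+\sigma_f^2=\sigma_f^2-\sigma'^2+o(1). \tag{a}$$

Using the function $f_k$ of Lemma 1 for $P'$ as a trial residual under $P$, we get

$$\sigma_f^2\le(\sigma'+\rho'^{\,k}/\gamma')^2+4(k+1)^2(1-\omega).$$

Pass to the limit along the sequence, and then let $k\to\infty$. This shows that $\sigma_f^2\le\sigma'^2+o(1)$, so (a) tends to 0.

Finally, if $Q\ge3P/4$, then eventually $Q\ge P'/2$. Also $g^*P=gP'$. For $N\ge64r^2M'$, Lemma 5 gives

$$I_N(Q;g^*P)=O(M\log^6\Lambda)=o(\Lambda).$$

For smaller $N$,

$$I_N(Q;g^*P)\le2N\int g^2\,dP'=O(M\log^2\Lambda)=o(\Lambda).\qquad\square$$

**PROOF OF LEMMA 8.** Write $b=b^\circ+u(x)+v(y)$, where $u+v$ is the additive projection of $b$ in $L_2(F\times G)$. Then $b^\circ$ integrates to 0 in each variable. Put

$$W_N(b)=\sum_{i,j}b^\circ(X_i,Y_j)+\sum_i\{u(X_i)+v(Y_i)\}.$$

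This is $T_N$-measurable, and $D_N=\sum_{i\ne j}b^\circ(X_i,Y_j)$.

Each term of $D_N$ has conditional mean 0 given any single observation. This gives the first two assertions. Two terms are uncorrelated unless they involve the same two units. Hence

$$ED_N^2\le2N(N-1)\iint(b^\circ)^2\,dF\,dG\le2N^2\iint b^2\,dF\,dG.\qquad\square$$
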